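# Separability, Convexity, and Optimal Grid Sizes in Discrete Event Dynamic Programming

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper studies at how many states the dynamic programming equation must be evaluated, in the worst case, to compute the optimal cost within $\epsilon$ on $[0,1]^d$. The optimal cost has a known structure, and nothing is assumed of the dynamics except a discount factor at most $\alpha$. If the optimal cost is a sum of $d$ functions of one variable with $k$ bounded derivatives, and $\alpha d$ is not an integer, the answer is of exact order $\epsilon^{-\lceil\alpha d\rceil/k}$, even for adaptive randomized algorithms. Hence, once the horizon $H=1/(1-\alpha)$ exceeds $d$, neither additivity nor sparse grids improve on the order of the full grid. For bounded mixed derivatives and grids fixed in advance, the exact exponent is found for every $\alpha$.**

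**If the optimal cost is Lipschitz and either semiconvex or semiconcave, $O(H^d\epsilon^{-d/2})$ adaptively chosen states suffice. In the semiconvex case this is optimal in both $H$ and $\epsilon$ when $\epsilon$ is exponentially small in $H$.**

## I. Introduction

THIS paper is concerned with the size of the grids needed to solve stochastic control problems with a continuous state.

A typical example is the maintenance of a system with several components, whose state is the vector of their ages. Haurie and L'Ecuyer [11] gave a general algorithm for such discrete event systems. It evaluates the dynamic programming (DP) operator at finitely many states, fits a function to the results by any method, and repeats. They observed that the available guaranteed error bounds are usually too conservative to be useful. Their analysis does not say how many states are needed for a guaranteed accuracy, or which method of approximation needs the fewest.

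Multicomponent systems suggest two ways of economizing. The first is separability. Without a common intervention cost the optimal cost is a sum over the components, and one may hope in general for weak interactions. This is the rationale of additive approximations and sparse grids. The second is one-sided curvature. The optimal cost has kinks where the best action changes, but an infimum of uniformly smooth functions is still semiconcave, and in many storage problems the optimal cost is convex.

For the approximation of a *given* function, separability is by far the stronger property, since it removes the dimension from the exponent. We show that it loses this advantage when the function is known only through the DP equation. The effective dimension of a smooth additive optimal cost is $\lceil\alpha d\rceil$ rather than 1, provided $\alpha d$ is not an integer. One-sided curvature, on the other hand, halves the exponent of a Lipschitz optimal cost at every discount factor, provided the grid is adapted.

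Chow and Tsitsiklis [5] determined the complexity of DP with Lipschitz transition densities, and Rust [16] showed that randomization can then remove the dimension from the exponent. Maran *et al.* [14] obtained optimal sampling rates when the DP operator preserves smoothness. These results restrict the dynamics. When only the optimal cost is restricted, Weisz *et al.* [19], [20] proved lower bounds which are exponential in a power of the number of basis functions, for specially designed bases and long horizons. Our results concern the standard classes of numerical analysis at a fixed discount factor. To our knowledge, their exponents were not known.

Section II defines the model. Section III treats additive costs and sparse grids, and Section IV treats costs with kinks. Section V gives a multicomponent example with instantaneous interventions. The proofs for Sections II–IV are in the Appendix.

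## II. A Class of Decision Processes and a Measure of Effort

The state space is $X=[0,1]^d$. At state $x$ the controller chooses $a\in A(x)$ and pays $g(x,a)$. The law of the next state, weighted by the discount accrued until then, is a measure $P(\cdot\mid x,a)$ of mass $\alpha(x,a)\le1$. The DP operator is

$$T(V)(x)\triangleq\inf_{a\in A(x)}\Big\{g(x,a)+\int_X V(y)\,P(dy\mid x,a)\Big\}.$$

Measurability is as in [11]. We write $\|\cdot\|$ for the supremum norm, $|\cdot|$ for the Euclidean norm, and $|\cdot|_1$ for the sum of absolute values. We use the two versions of the model introduced in [11].

*Assumption C:* The cost $g$ is bounded, and $\alpha(x,a)\le\alpha$ for a given $\alpha\in(0,1)$.

For such a $C$-system we put $H\triangleq1/(1-\alpha)$, and

$$\|T(V)-T(W)\|\le\alpha\|V-W\|.\tag{1}$$

*Assumption LC:* There are given constants $K_1$, $K_2$, $g_1\ge0$, $\delta_1<1$ and a control law $\mu$ such that $K\triangleq K_1+K_2>0$ and

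$$g(x,a)\ge K_1+K_2\alpha(x,a),\qquad g(x,\mu(x))\le g_1,\qquad\alpha(x,\mu(x))\le\delta_1 .$$

For such an $LC$-system we put

$$\underline V\triangleq K_1+\min(0,K_2),\quad\bar V\triangleq\frac{g_1}{1-\delta_1},\quad D\triangleq\max(K,\bar V-\underline V),\quad H\triangleq\frac{4D}{K}.$$

The optimal cost $V^*$ is the unique bounded fixed point of $T$ in version $C$, and the unique fixed point between $\underline V$ and $\bar V$ in version $LC$ [11, Theorem 2.1]. The classical logarithmic change of variable for monotone concave maps reduces the second version to (1).

*Lemma 2.1:* For an $LC$-system, in the variable $U=\log(V-\underline V+D)$, the operator $T$ maps the functions with values in $[\log D,\log2D]$ into themselves and is a contraction of modulus $1-1/H$.

*Definition 2.1:* To *examine* a state $x$ is to obtain $A(x)$, $g(x,\cdot)$, and $P(\cdot\mid x,\cdot)$, and hence $T(V)(x)$ for every $V$. For a class $\mathcal F$ of functions, $N(\mathcal F,\epsilon)$ is the least $N$ such that some algorithm, on every $C$-system with $V^*\in\mathcal F$, examines at most $N$ states and returns $W$ satisfying $\|W-V^*\|\le\epsilon$ with probability at least $2/3$. The states may be chosen adaptively and at random. $N_0(\mathcal F,\epsilon)$ is the same number when the states form a deterministic grid fixed in advance.

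*Remark 2.1:* Only states are counted. Minimization over the actions, integration, and fitting are free, which strengthens the lower bounds. The upper bounds are attained by deterministic algorithms, and they are not bounds on arithmetic operations.

## III. Approximation of Separable Optimal Costs

Additive approximations are standard for systems with many components [10]. Smolyak's sparse grids [3] approximate a function with bounded mixed derivatives of order $k$ from $\epsilon^{-1/k}$ values, up to logarithms. They are widely used to solve dynamic models [2], [12].

The known sufficient condition for using a fitting method in value iteration is as follows. Let $R$ build a function from values at finitely many states, with Lipschitz constant $\Lambda<1/\alpha$ for the supremum norm. Then $RT$ is a contraction, and its fixed point $W$ satisfies

$$\|W-V^*\|\le\frac{\|RV^*-V^*\|}{1-\alpha\Lambda}.\tag{2}$$

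This principle is due to Gordon [9] for $\Lambda=1$ and to Tsitsiklis and Van Roy [18]. It was developed by Zanette *et al.* [22] and by Shariff and Szepesvári [17]. Sparse grid formulas have large $\Lambda$, so (2) does not apply to them. The theorems below show that no other algorithm can recover their rate.

Fix integers $d\ge2$ and $k\ge1$, and consider three classes $\mathcal A_k\subset\mathcal M_k\subset\mathcal C_k$. All derivatives mentioned are continuous.

- $\mathcal A_k$ consists of the sums $\sum_i f_i(x_i)$ with $\|f_i^{(j)}\|\le1/d$ for $0\le j\le k$.
- $\mathcal M_k$ consists of the $f$ with $\|\partial^\beta f\|\le1$ whenever $\max_i\beta_i\le k$.
- $\mathcal C_k$ consists of the $f$ with $\|\partial^\beta f\|\le1$ whenever $|\beta|_1\le k$.

*Theorem 3.1:* There are $c,C>0$, depending on $d$, $k$, and $\alpha$, such that the following holds for all small $\epsilon$.

a) We have

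$$c\,\epsilon^{-\lceil\alpha d\rceil/k}\le N(\mathcal A_k,\epsilon)\le C\,\epsilon^{-(\lfloor\alpha d\rfloor+1)/k}.$$

The two exponents coincide unless $\alpha d$ is an integer.

b) If $H>d$, then every class $\mathcal F$ with $\mathcal A_k\subset\mathcal F\subset\mathcal C_k$ satisfies

$$c\,\epsilon^{-d/k}\le N(\mathcal F,\epsilon)\le C\,\epsilon^{-d/k}.$$

Part b) covers $\mathcal M_k$, as well as sums of interactions of any given order.

We now describe the algorithm which attains the upper bound in a). Let $q=\lfloor\alpha d\rfloor+1$. For a set $I$ of $q$ coordinates, let $x_I$ be $x$ with the other coordinates set to zero. Let $R^I$ be a tensor product approximation on the face $\{x_I:x\in X\}$, with $O(\epsilon^{-1/k})$ nodes per coordinate and norm close to 1 (Lemma A.1). For a trial value $u$ of $V^*(0)$, define

$$R_uV(x)\triangleq u+\frac dq\binom dq^{-1}\sum_{|I|=q}\big[R^IV(x_I)-u\big].\tag{3}$$

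Because $u$ is held fixed, the Lipschitz constant of $R_u$ is close to $d/q$, which is less than $1/\alpha$. The right $u$ is found by pairwise comparisons, a device related to that of Xie and Jiang [21].

### Algorithm

① Examine the nodes of all the $R^I$. Choose a large integer $L$, depending on $d$, $k$, and $\alpha$. Set $W:=0$ and $\eta:=1$.

② For $u=W(0)+i\eta/L$, $i=-L,\dots,L$, compute the fixed point $W_u$ of $R_uT$.

③ For each pair $u,u'$, examine a state at which $|W_u-W_{u'}|$ is maximal.

④ Let $W$ be the $W_u$ for which the largest value of $|T(W_u)-W_u|$ over the states of step ③ is smallest. Set $\eta:=\eta/2$. Then $W-\eta\le V^*\le W+\eta$.

*Stopping Rule:* Stop if $\eta\le\epsilon$.

⑤ Go to ②.

We turn to $\mathcal M_k$ at an arbitrary discount factor. A *combination rule* is a finitely supported function $\gamma:[0,1]^d\to\mathbb R$ such that

$$\sum_{s\ge j}\gamma(s)=1\qquad\text{for every }j\in[0,1]^d\text{ with }|j|_1\le1,\tag{4}$$

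where $s\ge j$ is meant coordinatewise. Its *level* is the largest $|s|_1$ on its support, and its *norm* is $|\gamma|_1=\sum_s|\gamma(s)|$. As in the combination technique for sparse grids [3], $\gamma(s)$ is the weight of a tensor grid with $\epsilon^{-s_i/k}$ nodes in direction $i$. Let $\tau_d(\alpha)$ be the infimum of the levels of the rules with norm less than $1/\alpha$.

*Theorem 3.2:* The following holds for every $\alpha\in(0,1)$, as $\epsilon\to0$.

a) $N_0(\mathcal M_k,\epsilon)=\epsilon^{-\tau_d(\alpha)/k+o(1)}$. The lower bound holds already for systems with a single action.

b) $N(\mathcal M_k,\epsilon)\ge\epsilon^{-\max(\lceil\alpha d\rceil,\,\tau_d(\alpha/3))/k+o(1)}$.

c) With $q_0=\lfloor2\alpha d/(1+\alpha)\rfloor+1$, we have $q_0\le\tau_d(\alpha)\le(d+q_0)/2$. In particular,

$$\tau_d(\alpha)=d\quad\text{iff}\quad\alpha\ge\frac{d-1}{d+1}.$$

d) $\tau_d(\alpha)\ge\tau_2(\alpha)=1+1/r$, where $r$ is the largest integer with $(2r-1)\alpha<1$.

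*Remarks 3.1:* a) By parts b) and d), the sparse grid exponent $1/k$ is unattainable on $\mathcal M_k$ at every positive discount factor. In two dimensions, no fixed grid has a better exponent than the full grid once $\alpha\ge1/3$, and no algorithm has one once $\alpha>1/2$.

b) A related fact in approximation theory is due to Kashin and Temlyakov (see [6]). To control the uniform norm of hyperbolic cross polynomials within a constant factor, the number of points must be at least a power greater than 1 of the dimension of the space.

c) The systems in the adaptive lower bounds have a constant discount factor and known transition laws which do not depend on the state. Their finite action sets grow as $\epsilon\to0$. Some growth of this kind is necessary. If each state has a bounded number of successors, then $T^m(V)(x)$ depends on a bounded number of states, and the upper bounds on $N$ hold with $\alpha^m$ in place of $\alpha$.

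d) Two exponents are not determined in general. They are that of $N(\mathcal A_k,\epsilon)$ when $\alpha d$ is an integer, and that of $N(\mathcal M_k,\epsilon)$ when $H\le d$.

## IV. Approximation of Optimal Costs with Kinks

Let $\mathcal K^+$ be the class of 1-Lipschitz functions $V$ on $X$ such that $\|V\|\le1$ and $V(x)+|x|^2/2$ is convex. Let $\mathcal K^-=-\mathcal K^+$. These are the normalized semiconvex and semiconcave functions. In this section $d\ge1$.

A given Lipschitz convex function can be approximated by $O(\epsilon^{-d/2})$ affine pieces [7]. In one dimension the sandwich algorithm finds them from exact evaluations [15]. Here, however, the values of $V^*$ cannot be observed, and $T$ need not preserve convexity. For dual DP methods, which solve finite horizon problems from one initial state, Lan [13] and Zhang and Sun [23] obtained iteration bounds of order $\epsilon^{-d}$. The lower bound of [23] for convex problems has exponent $d/2-1$.

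*Theorem 4.1:* Let $\mathcal F$ be $\mathcal K^+$ or $\mathcal K^-$. There are $c,C>0$, depending only on $d$, such that the following holds.

a) For $\epsilon\le1$, we have $N(\mathcal F,\epsilon)\le CH^d\epsilon^{-d/2}$. The same number of states suffices for $LC$-systems with $D=1$ and $V^*\in\mathcal F$.

b) For $\epsilon\le e^{-CH}$, we have $N(\mathcal K^+,\epsilon)\ge cH^d\epsilon^{-d/2}$.

c) For $\epsilon\le c$, we have $N(\mathcal F,\epsilon)\ge c\,\epsilon^{-d/2}$ and $N_0(\mathcal F,\epsilon)\ge c\,\epsilon^{-d}$.

*Remarks 4.1:* a) At a given horizon, the guaranteed error with $N$ adaptive states is of order $N^{-2/d}$, whereas no fixed grid does better than $N^{-1/d}$. The algorithm uses cells which are thin across the kinks of the current estimate, and it iterates on a correction which is constant on each cell.

b) Part b) also holds when $V^*$ is required to be convex. With $\psi(x)=|x|^2/2$, replacing $g$ by $g+\psi-\int\psi\,dP$ adds $\psi$ to $V^*$, and one then divides all costs by $1+d$.

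c) For $\mathcal K^-$ the order in $\epsilon$ is exact, but we do not claim that the factor $H^d$ is.

## V. Example: A Multicomponent System with Instantaneous Interventions

For $LC$-systems, the loss of the benefit of additivity can be seen with deterministic transitions and a simple action, consisting of one index and one scalar.

Consider $d$ components with settings $x_i\in[0,1]$. Divide $[0,1]$ into $n\ge3$ equal intervals. Let $\varphi_v:[0,1]\to[0,1]$ be a smooth bump which is supported inside the $v$th interval and equals 1 at its center. For an unknown $y\in\{1,\dots,n\}^d$, let

$$E_y=\{x:\varphi_{y_i}(x_i)>0\text{ for all }i\},\qquad V_y(x)=K+K\sum_{i=1}^d\big(1-\varphi_{y_i}(x_i)\big).$$

The intervention $(i,v)$ costs $K$ and instantly moves $x_i$ to the center of interval $v$, with discount factor 1. The controller may also retire the system, with discount factor 0. This costs $V_y(x)$ on $E_y$ and $(d+1)K$ elsewhere. Assumption $LC$ holds with $K_1=K$, $K_2=\delta_1=0$, and $g_1=(d+1)K$, so $H=4d$.

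No intervention lowers $V_y$ by more than its cost. Outside $E_y$, some intervention $(i,y_i)$ lowers it by exactly its cost. Hence $T(V_y)=V_y$, and $V^*=V_y$.

With $K=3\epsilon$ and $n$ a small multiple of $\epsilon^{-1/k}$, each $V_y$ lies in $\mathcal A_k$, and any two are at least $3\epsilon$ apart. The sets $E_y$ are disjoint, so by Lemma A.2 every algorithm examines at least $n^d/3$ states. The full order $\epsilon^{-d/k}$ is thus required, although there are only $dn+1$ actions.

## APPENDIX
## PROOFS OF THE RESULTS OF SECTIONS II–IV

The letters $c$ and $C$ denote positive constants which do not depend on $\epsilon$. We write $Pf$ for $\int f\,dP$.

*Proof of Lemma 2.1:* In the variable $W=V-\underline V+D$, the operator $T$ becomes a DP operator $T'$ with cost

$$g'=g+(1-\alpha(x,a))(D-\underline V)\ge\alpha(x,a)K+(1-\alpha(x,a))D\ge K.$$

The first inequality gives $T'(D)\ge D$. The control law $\mu$ gives $T(z)\le z$ for every constant $z\ge\bar V$, so $T'(2D)\le2D$.

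Let $W_1,W_2$ take values in $[D,2D]$, and let $\lambda=\exp\|\log W_1-\log W_2\|\le2$. Then

$$T'(W_1)\le T'(\lambda W_2)\le\lambda T'(W_2)-(\lambda-1)K\le\lambda T'(W_2)\Big(1-\Big(1-\frac1\lambda\Big)\frac K{2D}\Big).$$

Take logarithms, use $1-1/\lambda\ge\frac12\log\lambda$, and interchange $W_1$ and $W_2$. ■

The proofs for Section III use three lemmas.

*Lemma A.1:* For $\delta>0$ and $m\ge1$ there is a linear map $S_m$, which builds a continuous function on $[0,1]$ from at most $Cm$ values, such that

$$\|S_m\|\le1+\delta,\qquad\|f-S_mf\|\le Cm^{-k}\|f^{(k)}\|.$$

Here $C$ depends only on $k$ and $\delta$.

*Proof:* Let $\Pi$ be continuous piecewise Lagrange interpolation of degree $k$ on $m$ equal intervals. Let $\Pi_1$ be piecewise linear interpolation on $mr$ equal intervals. Take the Boolean sum $S_m=\Pi_1+(\mathrm{Id}-\Pi_1)\Pi$.

On each piece $|(\Pi f)''|\le C_km^2\|f\|$. Hence $\|S_m\|\le1+C_k/r^2$, which is at most $1+\delta$ for a fixed large $r$. On each of the $m$ intervals, $S_m$ uses only values from that interval and reproduces polynomials of degree $k$. Taylor's formula gives the error bound. ■

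The $q$-fold tensor power of $S_m$ has norm at most $(1+\delta)^q$. By telescoping over the coordinates, its error on $\mathcal C_k$ is at most $Cm^{-k}$.

*Lemma A.2:* Let $\Sigma_\theta$, $\theta\in\Theta$, be a finite family of at least three systems whose optimal costs are pairwise more than $2\epsilon$ apart. Suppose that $\Sigma_\theta$ has the same data as a fixed system $\Sigma$ outside a set $E_\theta$, and that no state lies in more than a fraction $\nu$ of these sets. Then an algorithm which succeeds with probability at least $2/3$ on each $\Sigma_\theta$ needs at least $1/(3\nu)$ examinations.

*Proof:* Suppose that it uses at most $N$. Run it on $\Sigma$, allowing $N$ examinations, and draw $\theta$ uniformly. With probability at least $1-N\nu$, no examined state lies in $E_\theta$. In that case the run on $\Sigma_\theta$ with the same random choices is identical. The output on $\Sigma$ is correct for at most one $\theta$. Hence $2/3\le N\nu+1/3$. ■

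The next lemma lets discounting conceal one member of a nearly orthogonal family. This idea appears, for linear features, in [19].

*Lemma A.3:* Let $\Theta$ be a finite family of at least three bounded Borel functions, with $-5\epsilon\theta\in\mathcal F$ for all $\theta\in\Theta$. Let $P_\theta$ be probability measures and $E_\theta$ Borel sets such that, for $\theta\ne\theta'$, we have $P_\theta(\theta-\theta')\ge1/2$ and

$$\theta(x)-\theta'(x)\le\alpha P_\theta(\theta-\theta')\qquad\text{for }x\notin E_\theta\cup E_{\theta'}.\tag{5}$$

If no state lies in more than a fraction $\nu<1$ of the $E_\theta$, then $N(\mathcal F,\epsilon)\ge1/(3\nu)$.

*Proof:* Put $\xi=5\epsilon$. Let action $\theta$ have kernel $\alpha P_\theta$ and cost $\xi(\alpha P_\theta\theta-\theta(x))$. In $\Sigma$, it is admissible at $x$ iff $x\notin E_\theta$. The system $\Sigma_\theta$ agrees with $\Sigma$ outside $E_\theta$ and has the single action $\theta$ on $E_\theta$.

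With the continuation cost $-\xi\theta$, an action $\theta'$ has value

$$\xi\big[\alpha P_{\theta'}(\theta'-\theta)-\theta'(x)\big].$$

This equals $-\xi\theta(x)$ for $\theta'=\theta$. By (5), it is at least $-\xi\theta(x)$ for every other action admissible in $\Sigma_\theta$. Thus the optimal cost of $\Sigma_\theta$ is $-\xi\theta$. These functions are at least $\xi/2>2\epsilon$ apart, and Lemma A.2 applies. ■

*Proof of Theorem 3.1:* a) *Lower bound.* Let $q=\lceil\alpha d\rceil$. Since $(q-1)/d<\alpha$, we can fix an integer $t\ge2$ with

$$(q-1)/d\le\alpha(1-1/t).$$

Let $p>dt$ be prime. Divide $[0,1]$ into $tp$ equal open intervals $J_{b,v}$, where $1\le b\le t$ and $v\in\mathbb F_p$. Let $\varphi_{b,v}$ be a smooth bump with values in $[0,1]$ which is supported in $J_{b,v}$, equals 1 at its center, and has derivatives up to order $k$ bounded by $Cp^k$.

We use a Reed–Solomon code. Fix distinct elements $z_{i,b}\in\mathbb F_p$ for $i\le d$ and $b\le t$. For each of the $p^q$ polynomials $\pi$ of degree less than $q$, put

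$$\theta_\pi(x)=\frac1d\sum_{i=1}^d\sum_{b=1}^t\varphi_{b,\pi(z_{i,b})}(x_i).$$

Let $P_\pi$ be uniform on $t$ points, the $b$th of which has the center of $J_{b,\pi(z_{i,b})}$ as its $i$th coordinate. Then $P_\pi\theta_\pi=1$. Two distinct polynomials agree at fewer than $q$ points, so $P_\pi\theta_{\pi'}\le(q-1)/(dt)\le1/t$.

Let $E_\pi$ be the set of $x$ for which at least $q$ indices $i$ satisfy $x_i\in\bigcup_bJ_{b,\pi(z_{i,b})}$. Outside $E_\pi$ we have $0\le\theta_\pi\le(q-1)/d$, which gives (5). Any $q$ such coordinates of $x$ prescribe $\pi$ at $q$ distinct points, and so determine it. Hence we may take $\nu=\binom dq p^{-q}$.

By Bertrand's postulate, we can choose $p\ge c\,\epsilon^{-1/k}$ with $-5\epsilon\theta_\pi\in\mathcal A_k$. Lemma A.3 gives the bound.

*Upper bound.* Now let $q=\lfloor\alpha d\rfloor+1$. Choose $\delta$ with $\alpha(d/q)(1+\delta)^q<1$, and let $R^I$ be the tensor power of $S_m$. For an additive $f$, the average of $f(x_I)-f(0)$ over $I$ is $(q/d)(f(x)-f(0))$. Therefore (2) and (3) give

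$$\|W_u-V^*\|\le C\big(m^{-k}+|u-V^*(0)|\big).$$

Suppose that $\|W-V^*\|\le\eta$ at step ②, as is true initially. Then some candidate $W'$ has error at most $\zeta=C(m^{-k}+\eta/L)$. By (1), its residual is at most $2\zeta$ everywhere. The selected candidate $W''$ thus has residual at most $2\zeta$ at the states of step ③. At the state examined for the pair $W',W''$ we obtain

$$\|W'-W''\|\le4\zeta+\alpha\|W'-W''\|.$$

Hence $\|W''-V^*\|\le(1+4H)\zeta$. This is at most $\eta/2$ for all $\eta\ge\epsilon$ if $L$ is a large constant and $m$ is a large multiple of $\epsilon^{-1/k}$. Step ① examines $O(m^q)$ states, and the other steps examine $O(\log(1/\epsilon))$ in all.

b) If $H>d$, then $\lceil\alpha d\rceil=d$, and a) gives the lower bound. For the upper bound, apply (2) to the $d$-fold tensor power of $S_m$, with $\alpha(1+\delta)^d<1$. ■

*Proof of Theorem 3.2:* a) *Upper bound.* Let $\gamma$ be a rule of level $\sigma$ and norm less than $1/\alpha$. Choose $\delta$ with $\alpha|\gamma|_1(1+\delta)^d<1$. Put $\Delta_0=S_1$ and $\Delta_l=S_{2^l}-S_{2^{l-1}}$ for $l\ge1$. For a multi-index $\ell$, put $\Delta_\ell=\bigotimes_i\Delta_{\ell_i}$.

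Applying Lemma A.1 to one coordinate at a time gives $\|\Delta_\ell f\|\le C2^{-k|\ell|_1}$ and $f=\sum_\ell\Delta_\ell f$ for $f\in\mathcal M_k$. Define

$$R=\sum_s\gamma(s)\bigotimes_iS_{2^{\lfloor ms_i\rfloor}}=\sum_\ell\Big(\sum_{s\ge\ell/m}\gamma(s)\Big)\Delta_\ell .$$

By (4), the coefficient of $\Delta_\ell$ is 1 when $|\ell|_1\le m$. Thus $\|f-Rf\|\le Cm^{d-1}2^{-km}$. The map $R$ uses $O(2^{m\sigma})$ states and has norm less than $1/\alpha$. By (2), $N_0\le\epsilon^{-\sigma/k+o(1)}$.

*Lower bound.* Fix $0<\sigma<\tau_d(\alpha)$ and an integer $Q\ge1$. In this part, $s$ and $j$ range over $\{0,\dots,Q\}^d$. Consider the linear system

$$\sum_{s\ge j,\ |s|_1\le\sigma Q}\gamma(s)=1\qquad\text{for all }j\text{ with }|j|_1\le Q+d.$$

Any solution becomes a rule of level at most $\sigma$ when its support is divided by $Q$. To see this, multiply the real vector in (4) by $Q$ and round it up. Hence there is no solution of norm less than $1/\alpha$.

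By linear programming duality, there are numbers $\omega(j)$, $|j|_1\le Q+d$, such that $F(s)\triangleq\sum_{j\le s}\omega(j)$ satisfies

$$F(Q,\dots,Q)=1,\qquad|F(s)|\le\alpha\quad\text{for }|s|_1\le\sigma Q.\tag{6}$$

We turn $F$ into a function on $X$. Fix an integer $t\ge2$ and let $p$ be prime. Divide $[0,1]$ into $t$ equal open intervals, called roots, which have depth 0. Divide the middle half of each interval of depth less than $Q$ into $p$ equal open children, labeled by $\mathbb F_p$. For an interval $J$ of depth $l$, let $\chi_J$ be a smooth function with values in $[0,1]$ which is supported in $J$, equals 1 on its middle half, and has derivatives up to order $k$ bounded by $Cp^{kl}$.

A root $b$ and an array $w\in\mathbb F_p^{d\times Q}$ select, for each $i$, a chain $J_{i,0}\supset\dots\supset J_{i,Q}$ starting at $b$. Let $y_{b,w}$ be the point whose coordinates are the centers of the $J_{i,Q}$, and put

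$$f_{b,w}(x)=\sum_j\omega(j)\prod_{i=1}^d\chi_{J_{i,j_i}}(x_i).$$

This function has three properties.

i) It vanishes outside the cube $b^d$, and the derivatives which define $\mathcal M_k$ are bounded by $Cp^{k(Q+d)}$.

ii) We have $f_{b,w}(y_{b,w'})=F(s)$, where $s_i$ is the length of the common prefix of the $i$th rows of $w$ and $w'$.

iii) We have $|f_{b,w}|\le\alpha$ outside a set $E_{b,w}\subset b^d$. For uniform $w$, this set contains any given state with probability at most $Cp^{-\sigma Q}$.

The first two are immediate. For iii), take $x\in b^d$ and let $s_i(x)$ be the largest $l$ with $x_i\in J_{i,l}$. Then $\chi_{J_{i,l}}(x_i)$ equals 1 for $l<s_i(x)$ and 0 for $l>s_i(x)$. Therefore $f_{b,w}(x)$ is a convex combination of 0 and of values $F(s)$ with $s\le s(x)$. Take $E_{b,w}=\{x:|s(x)|_1>\sigma Q\}$ and use (6). The event $s(x)\ge s$ prescribes $|s|_1$ entries of $w$, and a union bound over $s$ proves iii).

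By i), we can choose $p\ge c\,\epsilon^{-1/(k(Q+d))}$ so that every sum of functions $\pm5\epsilon f_{b,w}$ over distinct roots lies in $\mathcal M_k$.

Now let $t=2$, and let $G$ be a grid with fewer than $cp^{\sigma Q}$ states. By iii), there are $w,w'$ such that $G$ misses $E_{1,w}$ and $E_{2,w'}$. The function $f=f_{1,w}-f_{2,w'}$ then satisfies $|f|\le\alpha$ on $G$. It equals 1 at $y=y_{1,w}$ and $-1$ at $y'=y_{2,w'}$. Define two systems with a single action by

$$\begin{aligned}g&=0,&P&=\tfrac12(\alpha+f(x))\delta_y+\tfrac12(\alpha-f(x))\delta_{y'}&&\text{for }x\in G,\\ g&=\pm5\epsilon f(x),&P&=\tfrac12\alpha(\delta_y+\delta_{y'})&&\text{for }x\notin G.\end{aligned}$$

They agree on $G$, and their optimal costs are $\pm5\epsilon f$. Hence $N_0\ge c\,\epsilon^{-\sigma Q/(k(Q+d))}$. Let $Q\to\infty$ and $\sigma\to\tau_d(\alpha)$.

b) The exponent $\lceil\alpha d\rceil$ comes from Theorem 3.1. For the other one, take $\sigma<\tau_d(\alpha/3)$, so that (6) and iii) hold with $\alpha/3$ in place of $\alpha$.

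Assign $dQ$ elements of $\mathbb F_p$ to each root, all $tdQ$ of them distinct. For a polynomial $\pi$ of degree less than $dQ$, let $w_b(\pi)$ be the array of its values at the elements assigned to $b$. Put

$$\theta_\pi=\sum_bf_{b,w_b(\pi)},\qquad E_\pi=\bigcup_bE_{b,w_b(\pi)},$$

and let $P_\pi$ be uniform on the points $y_{b,w_b(\pi)}$. For uniform $\pi$, each $w_b(\pi)$ is uniform, so $\nu\le Cp^{-\sigma Q}$.

Two distinct polynomials agree at fewer than $dQ$ points. By ii), $\theta_{\pi'}$ therefore equals $F(0)$ at all but at most $dQ$ of the points charged by $P_\pi$. For a large fixed $t$,

$$P_\pi(\theta_\pi-\theta_{\pi'})\ge1-\frac\alpha3-\frac{dQ\max|F|}{t}\ge\frac23 .$$

Outside $E_\pi\cup E_{\pi'}$ we have $\theta_\pi-\theta_{\pi'}\le2\alpha/3$, so (5) holds. Lemma A.3 gives $N\ge cp^{\sigma Q}$, and we conclude as in a).

c) Let $\gamma$ be a rule. Suppose that $M$ vectors $j$ are admissible in (4), and that each $s$ in the support of $\gamma$ dominates $n(s)\le q$ of them. Then $\sum_s\gamma(s)=1$ and $\sum_s\gamma(s)n(s)=M$. Since $|n(s)-q/2|\le q/2$, it follows that

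$$|\gamma|_1\ge2M/q-1.\tag{7}$$

For a rule of level $\sigma$, apply (7) to the $d$ unit vectors, with $q=\lfloor\sigma\rfloor$. If the norm is less than $1/\alpha$, we get $\sigma\ge q_0$.

Conversely, spread the weight $d/q_0$ evenly over the vectors with $q_0$ coordinates equal to 1 and the others equal to $1/2$. Give the weight $1-d/q_0$ to $(1/2,\dots,1/2)$. An admissible $j$ has at most one coordinate above $1/2$, so (4) holds. This rule has level $(d+q_0)/2$ and norm $2d/q_0-1<1/\alpha$.

d) Projecting a rule on two coordinates increases neither its level nor its norm, so $\tau_d\ge\tau_2$.

Let $d=2$. If $|s|_1<1+1/r$, then $s$ dominates at most one of the $r+1$ vectors $(i/r,1-i/r)$. By (7), a rule of level less than $1+1/r$ has norm at least $2r+1\ge1/\alpha$.

Conversely, give the weight 1 to $(i,r+1-i)/r$ for $1\le i\le r$, and the weight $-1$ to $(i,r-i)/r$ for $1\le i<r$. For an admissible $j$, let

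$$h=\max(1,\lceil rj_1\rceil)+\max(1,\lceil rj_2\rceil)\le r+1.$$

Then $j$ is dominated by $r+2-h$ vectors of the first kind and by $r+1-h$ of the second. We thus have a rule of level $1+1/r$ and norm $2r-1$. ■

From here on, constants depend only on $d$. The next lemma is a functional form of the covering of a convex body by Macbeath regions (see [1]). We give a direct proof, which uses Carlier's remainder in the Fenchel–Young inequality [4].

*Lemma A.4:* Let $W\in\mathcal K^+$ and $0<\eta\le1$. There is a partition of $X$ into at most $CH^d\eta^{-d/2}$ Borel cells $X_j$, with points $x_j\in X$, such that every $V\in\mathcal K^+$ with $\|V-W\|\le\eta$ satisfies

$$|(V-W)(x)-(V-W)(x_j)|\le\frac{\eta}{8H}\qquad\text{for }x\in X_j.$$

*Proof:* For $V\in\mathcal K^+$, define on $\mathbb R^d$

$$U_V(x)=\tfrac12|x|^2+\min_{y\in X}\big\{V(y)+\tfrac12|y|^2+(1+\sqrt d)|x-y|\big\}.$$

The second term is convex and Lipschitz. Moreover, $U_V-U_W=V-W$ on $X$, and $|U_V-U_W|\le\|V-W\|$ everywhere.

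Let $U=U_W$, with convex conjugate $U^*$, and let

$$\Gamma(x,p)=U(x)+U^*(p)-p\cdot x\ge0 .$$

This function is convex in $p$ and vanishes for $p\in\partial U(x)$. Define

$$Z(x)=\{p:\Gamma(x,p)\le\eta\},\qquad B(x)=\{v:(p-p')\cdot v\le\eta\ \text{ for all }p,p'\in Z(x)\}.$$

By shrinking $p$ and $p'$ towards a subgradient at $x$, we see that, for $\lambda\ge1$,

$$\Gamma(x,p)\le\lambda\eta,\quad\Gamma(x,p')\le\lambda\eta,\quad v\in B(x)\quad\Longrightarrow\quad|(p-p')\cdot v|\le\lambda\eta.\tag{8}$$

*Nearby points.* Let $y=x+v$, with $v\in\delta B(x)$ and $\delta\le1/2$. We use the identity

$$\Gamma(y,p)-\Gamma(y,p')=\Gamma(x,p)-\Gamma(x,p')-(p-p')\cdot v.$$

With $p'\in\partial U(x)$, it gives $\Gamma(x,p)\le\Gamma(y,p)+\frac12\max(\eta,\Gamma(x,p))$. Hence

$$\Gamma(y,p)\le2\eta\ \Longrightarrow\ \Gamma(x,p)\le4\eta.\tag{9}$$

With $p'\in\partial U(y)$, the identity, (8), and (9) give

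$$\Gamma(x,p)\le\eta\ \Longrightarrow\ \Gamma(y,p)\le3\eta.\tag{10}$$

By (8)–(10), $B(x)\subset4B(y)$ and $B(y)\subset4B(x)$.

Every subgradient $p$ of $U_V$ or $U_W$ at a point $y'$ satisfies $\Gamma(y',p)\le2\eta$. Integrating along the segment from $x$ to $y$, and using (8) and (9), we obtain

$$|(U_V-U_W)(y)-(U_V-U_W)(x)|\le4\delta\eta.\tag{11}$$

*Counting.* Let $x_1,\dots,x_n\in X$ be such that the sets $x_j+\delta B(x_j)$ are disjoint. Since $U$ is strongly convex with modulus 1, $Z(x_j)$ contains a ball of radius $\sqrt{2\eta}$. Hence $B(x_j)$ lies in the unit ball. The sets $Z(x_j)$ are uniformly bounded, because $p\cdot e\le U(x_j+e)-U(x_j)+\eta$ for $p\in Z(x_j)$ and every unit vector $e$.

By (10), the disjoint sets $(x_j+\delta B(x_j))\times Z(x_j)$ therefore lie in

$$\Omega=\{(y,p):\Gamma(y,p)\le3\eta,\ |y+p|\le C\}.$$

By John's theorem, a translate of $Z(x_j)$ lies between a centered ellipsoid $E$ and $dE$. Then $B(x_j)$ contains $\eta/(2d)$ times the polar of $E$. Each of the disjoint sets thus has volume at least $c(\delta\eta)^d$.

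Write $u=y+p$ as $y_u+p_u$, with $p_u\in\partial U(y_u)$. The point $y_u$ is the minimizer of $U+\frac12|\cdot-u|^2$, so it depends only on $u$. The subgradient inequality and the definition of $U^*$ give

$$\Gamma(y,p)\ge-(p-p_u)\cdot(y-y_u)=|y-y_u|^2 .$$

In the coordinates $(y,u)$, this shows that $\Omega$ has volume at most $C\eta^{d/2}$. Thus $n\le C\delta^{-d}\eta^{-d/2}$.

*Covering.* Take a maximal family, with $\delta=1/(544H)$. For $x\in X$, the set $x+\delta B(x)$ meets some $x_j+\delta B(x_j)$ at a point $z$. Then $B(x)\subset4B(z)\subset16B(x_j)$, so $x\in x_j+17\delta B(x_j)$. Assign $x$ to the first $j$ with this last property. By (11), the difference in the statement is at most $68\delta\eta=\eta/(8H)$. ■

*Proof of Theorem 4.1:* a) We use only (1). By passing to $V\mapsto-T(-V)$ if necessary, we may therefore assume that $V^*\in\mathcal K^+$.

Suppose that $W\in\mathcal K^+$ and $\|W-V^*\|\le\eta$. Initially $W=0$ and $\eta=1$. Examine the points $x_j$ of Lemma A.4, set $V_0=W$, and iterate

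$$V_{i+1}(x)=W(x)+T(V_i)(x_j)-W(x_j)\qquad\text{for }x\in X_j .$$

Then $\|V_{i+1}-V^*\|\le\alpha\|V_i-V^*\|+\eta/(8H)$. After $\lceil3H\rceil$ iterations, the error is at most $\eta/4$. Replace $W$ by any member of $\mathcal K^+$ within $\eta/4$ of the last iterate; one exists, namely $V^*$. The new error is at most $\eta/2$. Summing over $\eta=1,1/2,\dots$ down to $\epsilon$ gives the bound.

For an $LC$-system with $D=1$, let $U=\log(V^*-\underline V+1)$. On $[1,2]$ the first derivative of the logarithm lies in $(0,1]$, and the second lies in $[-1,0)$. Taking second differences shows that $U/2\in\mathcal F$. Apply the argument to $U/2$, using the operator of Lemma 2.1 preceded by truncation to $[0,\log2]$. Transforming back multiplies the error by at most 4.

b) Let $\xi=3\epsilon$ and $w=1/\lfloor(96\epsilon)^{-1/2}\rfloor$. Divide $X$ into cubic cells of side $w$. In the concentric cube of side $w/3$ of each cell, place $r\ge(2H/3)^d$ points, called *sites*, on a grid of spacing $w/(2H)$. With a site $y$ associate

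$$\varphi_y(x)=\max(0,\,1-4|x-y|/w)^2.$$

The function $\varphi_y-16|x-y|^2/w^2$ is concave, being a concave decreasing function of $|x-y|$. Hence $-\xi\sum_y\varphi_y\in\mathcal K^+$ for any set of sites in distinct cells.

*A family which is hard to hit.* Let $t=\lceil H\rceil$ and $n=36\cdot4^trt^4$. A *block* is a set of $n$ cells, and it has $S=nr$ sites. Put $M=8\cdot2^tS$. We claim that a block carries a family of at most $M$ sets of $t$ sites with three properties:

- each set uses $t$ distinct cells;
- two sets have at most one cell in common;
- any collection of at most $S/2$ sites is disjoint from some set of the family.

We use the deletion argument of Erdős and Hajnal [8]. Draw $M$ independent $t$-tuples of independent uniform sites. The number of tuples avoiding a given collection of at most $S/2$ sites is binomial, with mean at least $8S$. It is less than $4S$ with probability at most $e^{-S}$. Thus, with probability greater than $1/2$, every such collection is avoided by at least $4S$ tuples.

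Delete each tuple which repeats a cell or shares two cells with another tuple. The expected number deleted is at most $Mt^2/n+M^2t^4/n^2\le2S$. With probability at least $1/2$, fewer than $4S$ are deleted. The claim follows.

*The systems.* Form $m=\lfloor w^{-d}/n\rfloor$ disjoint blocks, each with a copy of the family. Since $nM\le e^{CH}$, we have $m\ge100M$ for $\epsilon\le e^{-CH}$, after enlarging $C$.

For each set in each copy, let $\theta$ be the sum of its $t$ bumps, and let $P_\theta$ be uniform on its sites. Then $P_\theta\theta=1$, and $P_\theta\theta'\le1/t$ for $\theta'\ne\theta$. Let $E_\theta=\{\theta>\alpha(1-1/t)\}$. Since $\alpha(1-1/t)\ge(1-1/H)^2$, this set lies in the open balls of radius $w/(4H)$ around the sites of $\theta$. The balls around distinct sites are disjoint.

Let $\mathcal J$ be a selection of at most one $\theta$ in each block, and define a system as follows. Action 0 has cost 0 and kernel $\alpha\delta_0$, where $\delta_0$ is the unit mass at the origin. Action $\theta$ has cost $\xi(\alpha-\theta(x))$ and kernel $\alpha P_\theta$. It is admissible iff $x\notin E_\theta$ or $\theta\in\mathcal J$.

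With the continuation cost $V_{\mathcal J}=-\xi\sum_{\theta\in\mathcal J}\theta$, action 0 has value 0, and an action $\theta\in\mathcal J$ has value $-\xi\theta(x)$. Any other admissible action $\theta$ has value at least $\xi(\alpha-\theta(x)-\alpha/t)\ge0$. Hence $V^*=V_{\mathcal J}\in\mathcal K^+$.

*The bound.* Independently in each block, select nothing with probability $1/2$, and otherwise select a uniform member of the family. It suffices to show that a deterministic algorithm with at most $mS/8$ examinations succeeds with probability less than $2/3$.

Call a block *open* if at most $S/2$ of its states were examined and all the answers were those given when nothing is selected. By Chebyshev's inequality, at least $3m/8$ blocks have no selection, except with probability $16/m$. Fewer than $m/4$ blocks receive more than $S/2$ examinations. So, apart from that exceptional event, at least $m/8$ blocks are open.

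The answer at a state depends only on the selection in its block. The blocks therefore remain independent given all the answers. In an open block, both the empty selection and some $\theta$ are consistent with the answers, and each has conditional probability at least $1/(2M)$. Their optimal costs differ by $3\epsilon$ at a site of the block, so the output is wrong for one of them. The probability of success is thus at most

$$16/m+\big(1-1/(2M)\big)^{m/8}<2/3 .$$

Hence $N(\mathcal K^+,\epsilon)>mS/8\ge c\,r\,w^{-d}\ge cH^d\epsilon^{-d/2}$.

c) We use systems with a single action and $P=0$, for which $V^*=g$. By symmetry, we may take $\mathcal F=\mathcal K^+$. Lemma A.2, applied to the functions $-\xi\varphi_y$ with one site in each cell, gives the first bound.

A grid with fewer than $c\,\epsilon^{-d}$ states misses a ball of radius $\rho=3\sqrt d\,\epsilon$ around some $y\in X$. The functions $|x-y|/\sqrt d$ and $\max(|x-y|,\rho)/\sqrt d$ belong to $\mathcal K^+$, agree on the grid, and differ by $3\epsilon$ at $y$. This gives the second bound. ■
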